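# Worst-Case Convergence of the Modified Subgradient Method on Problems That the Standard Method Solves in Three Steps

Claude

*Autonomous unpublished manuscript*

Kim and Ahn proved that, with a known optimal value and unit relaxation, a step of the modified subgradient method of Camerini et al. ends at least as close to every optimal solution as the standard step from the same point. We show that this comparison can fail for whole trajectories by the largest possible margin. For each condition number $\kappa>1$, horizon $N$ and tolerance $\epsilon$, we construct a convex function of $N+1$ variables and a subgradient oracle with which the standard method terminates within three steps from every starting point. Consider any method that has the Kim–Ahn property and departs from the standard step whenever that step would turn back across the previous cut. From an open set of starting points, it stays for $N$ iterations within a factor $1-\epsilon$ of the worst-case bound $(1-\kappa^{-2})^{k/2}$. For the modified method with positive deflection parameters and large $\kappa$, three variables suffice to force the rate $1-O(\kappa^{-2})$ forever. The three steps cannot be reduced to two.

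## 1. INTRODUCTION

We are concerned with minimizing a convex function $f:R^n\to R$ whose optimal value is known. The standard tool is the subgradient method with Poljak's step [11]. To reduce its zigzagging, Camerini, Fratta, and Maffioli [2] add a multiple of the previous direction to the subgradient whenever the two form an obtuse angle.

The usual justification of this modification compares single steps. Camerini et al. showed that the modified direction points more accurately toward the optimum. Kim and Ahn [6] showed that the modified iterate is at least as close to every optimal solution as the standard iterate computed from the same point, and they bounded the gain from below. Brännlund [1] characterized the modification as an optimal choice among combinations of the subgradient and the previous direction. Methods that project onto several stored cuts [3, 8] have the same one-step advantage.

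These results leave open whether the advantage survives iteration, since the two methods evaluate $f$ at different points after the first deflection. Known lower bounds do not decide this. Nemirovski and Yudin [10] and Drori and Teboulle [4] gave hard Lipschitz functions. Wang [12] recently proved that, for functions with a sharp minimum and condition number $\kappa$, Poljak's rate $(1-\kappa^{-2})^{k/2}$ is exactly optimal among methods that move in the span of the observed subgradients, provided the dimension exceeds the number of iterations. All these instances are hard for the standard method too, so they do not separate it from its improvements.

In this article we show that the improved methods can attain that worst-case rate, up to a factor arbitrarily close to one, on a problem which the standard method solves in three steps from **every** starting point (Theorem 3.1). A single function of $N+1$ variables does this for $N$ iterations of a whole class of methods. The class includes the modified method with any deflection parameters in $(0,2]$ and the projection method with any nonzero memory, even an unlimited one. To our knowledge no such separation was known.

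For the modified method we also give an example in three variables with no limit on the number of iterations (Theorem 4.1). Finally, we determine the order of the possible loss. Let $\nu$ be the ratio of the largest to the smallest subgradient norm at nonoptimal points. If the standard method halves the distance to the optimal set within $m$ steps from every point, then every method with the Kim–Ahn property does so within $O(m\nu^2)$ steps. For large $\nu$ and $m\ge3$ this order is attained (Section 5).

## 2. PRELIMINARIES

Let $f^*$ be the optimal value, $X^*\neq\emptyset$ the optimal set, and $d(x,C)$ the Euclidean distance from $x$ to $C$. An oracle returns a subgradient $g(x)\in\partial f(x)$, and $g^k=g(x^k)$. Methods under comparison use the same oracle and stop at an optimal point. As in the analysis of [6], the relaxation parameter is one throughout.

The *standard step* from $x^k$ leads to

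$$\bar x^{k+1}=x^k-\frac{f(x^k)-f^*}{|g^k|^2}\,g^k. \tag{1}$$

This is the projection of $x^k$ onto the *cut* $H_k=\{y: f(x^k)+g^k\cdot(y-x^k)\le f^*\}$. Hence, for $x^*\in X^*$,

$$|\bar x^{k+1}-x^*|^2\le |x^k-x^*|^2-(f(x^k)-f^*)^2/|g^k|^2. \tag{2}$$

The standard method sets $x^{k+1}=\bar x^{k+1}$. The modified method sets

$$x^{k+1}=x^k-\frac{f(x^k)-f^*}{|s^k|^2}\,s^k,\qquad s^k=g^k+\beta_ks^{k-1},\qquad s^0=0, \tag{3}$$

where, with $0\le\gamma_k\le2$,

$$\beta_k=\begin{cases}-\gamma_k\,(s^{k-1}\cdot g^k)/|s^{k-1}|^2,&\text{if } s^{k-1}\cdot g^k<0,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

THEOREM 2.1 (Kim and Ahn [6, Theorem 3.1, (12) and (15)]): In the modified method $|s^k|\le|g^k|$, and for every $x^*\in X^*$,

$$|x^{k+1}-x^*|^2\le|\bar x^{k+1}-x^*|^2-(f(x^k)-f^*)^2\,(|s^k|^{-2}-|g^k|^{-2}).$$

By a *method* we mean a rule that specifies the admissible points $x^{k+1}$ from $f^*$ and the data $(x^i,f(x^i),g^i)$, $i\le k$. Several points may be admissible, so free parameters and random choices are allowed. We consider two properties, each required for all convex functions, all choices of subgradients and all admissible runs.

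**(D1)** $|x^{k+1}-x^*|\le|\bar x^{k+1}-x^*|$ for every $x^*\in X^*$.

**(D2)** $x^{k+1}\ne\bar x^{k+1}$ whenever $k\ge2$, $g^k\cdot(x^k-x^{k-1})>0$ and $\bar x^{k+1}\notin H_{k-1}$.

A method is *dominating* if it satisfies (D1), and *deflecting* if it satisfies both. The modified method is dominating by Theorem 2.1. It is deflecting if all $\gamma_k>0$, because $g^k\cdot(x^k-x^{k-1})>0$ then gives $s^k\ne g^k$.

The method that projects $x^k$ onto $Q=H_k\cap Q'$, where $Q'$ is the intersection of the preceding $M$ cuts and $1\le M\le\infty$, is also deflecting. Property (D2) is clear. For (D1), write $x^k-x^{k+1}=p+\lambda g^k$, with $p$ normal to $Q'$ at $x^{k+1}$ and $\lambda\ge0$ the multiplier of $H_k$. Since $x^k\in Q'\setminus H_k$, we have $\lambda>0$ and $p\cdot(p+\lambda g^k)\le0$, so $p\cdot g^k\le0$. Thus

$$f(x^k)-f^*=g^k\cdot(x^k-x^{k+1})\le\lambda|g^k|^2.$$

It follows that $\bar x^{k+1}-x^{k+1}$ is normal to $Q$ at $x^{k+1}$. So $x^{k+1}$ is the projection of $\bar x^{k+1}$ onto $Q\supseteq X^*$, which gives (D1).

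LEMMA 2.1: For a dominating method, $\bar x^{k+1}-x^{k+1}$ is a nonnegative combination of $g^1,\dots,g^k$. Moreover, $x^2=\bar x^2$.

PROOF: The function $\max\{f^*,\max_{i\le k}[f(x^i)+g^i\cdot(y-x^i)]\}$ of $y$ has optimal value $f^*$ and is consistent with the same data. Its optimal set is $P=H_1\cap\dots\cap H_k$. Hence $|x^{k+1}-y|\le|\bar x^{k+1}-y|$ for all $y\in P$.

If $g^i\cdot r\le0$ for all $i\le k$, take $y=x^*+\tau r$ and let $\tau\to\infty$. This gives $r\cdot(\bar x^{k+1}-x^{k+1})\le0$, and Farkas' lemma proves the first assertion. For $k=1$, take $y=\bar x^2\in P$. ■

Let $F(\kappa)$ be the class of convex functions that are $L$-Lipschitz and satisfy $f(x)-f^*\ge\mu\,d(x,X^*)$, for some $L$ and $\mu>0$ with $L/\mu\le\kappa$. By (2) and (D1), every dominating method satisfies Poljak's bound on this class:

$$d(x^{k+1},X^*)\le(1-\kappa^{-2})^{k/2}\,d(x^1,X^*). \tag{5}$$

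Our two main examples have the form

$$f(x)=\max\{\mu|x|,\ \omega_1d(x,C_1),\dots,\ \omega_Nd(x,C_N)\}, \tag{6}$$

with positive weights and polyhedral cones $C_j$. Here $f^*=0$ and $X^*=\{0\}$, and homogeneity gives $H_k=\{y:g^k\cdot y\le0\}$.

At $x\ne0$ every active piece is positive and therefore differentiable. **The oracle returns the gradient of the first active piece in (6).** If this is $\mu|x|$, the standard step goes to $0$. If it is $\omega_jd(x,C_j)$, the standard step projects onto $C_j$.

## 3. A SHARP LOWER BOUND FOR ALL DEFLECTING METHODS

THEOREM 3.1: Let $\kappa>1$, $N\ge2$ and $0<\epsilon<1$. There are a function $f\in F(\kappa)$ on $R^{N+1}$ of the form (6) and a nonempty open set $U$ with the following properties.

(a) The standard method reaches the optimal solution $0$ in at most three steps from every starting point.

(b) Every run of every deflecting method with $x^1\in U$ satisfies

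$$|x^{k+1}|\ge(1-\epsilon)(1-\kappa^{-2})^{k/2}\,|x^1|,\qquad k=0,\dots,N,$$

and $f$ is differentiable at $x^1,\dots,x^N$.

The idea is to make the standard step land where the piece $\mu|x|$ has just become active. Every departure from that point allowed by (D1) makes this piece inactive again.

We start from a cone over a deformed cube, in the spirit of the simplex examples of Klee and Minty [7] and Jeroslow [5]. The vector $u^0$ below and the piece $\mu|x|$ also occur in Wang's construction [12].

Fix $\mu\in(1/\kappa,1)$ so close to $1/\kappa$ that $\rho=\sqrt{1-\mu^2}$ satisfies $\rho^k>(1-\epsilon)(1-\kappa^{-2})^{k/2}$ for $0\le k\le N$. Let $e^1,\dots,e^{N+1}$ be the coordinate vectors, and write $x_{<k}=\sum_{i<k}x_ie^i$. Define unit vectors

$$u^N=e^{N+1},\qquad u^{k-1}=\mu e^k+\rho u^k\quad(k=N,\dots,1). \tag{7}$$

The first $k$ coordinates of $u^k$ vanish, the others are positive, and $u^j\cdot u^k=\rho^{|j-k|}$. Let

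$$D=\{x\ge0:\ x_k\le\mu\,u^{k-1}\cdot x\ \text{ for }1\le k\le N\},\qquad D_k=\{x\in D:x_k=0\}.$$

Every $u^j$ lies in $D$. The $k$th constraint is equivalent to $\rho x_k\le\mu\,u^k\cdot x$, so the only point of $D$ with $x_{N+1}=0$ is $0$. Hence there is a constant $B$ with $|x|\le Bx_{N+1}$ on $D$.

LEMMA 3.1: Let $x\in D$ and $1\le k\le N$. Then $x-\theta x_{<k}-x_ke^k\in D_k$ for some $\theta\in[0,\mu^2]$, and

$$d(x,D_k)^2\le\mu^4|x_{<k}|^2+x_k^2\le\mu^2|x|^2. \tag{8}$$

The last inequality is strict unless $x$ is a multiple of $u^{k-1}$.

PROOF: If $x_k=0$, take $\theta=0$. Otherwise take $\theta=\mu x_k/(u^{k-1}\cdot x)\le\mu^2$, and put $y=x-\theta x_{<k}-x_ke^k\ge0$. Then $y_k=0$, $y_i=(1-\theta)x_i$ for $i<k$, and $u^{k-1}\cdot y=(1-\theta)\,u^{k-1}\cdot x$.

By (7), both sides of each constraint $i<k$ are multiplied by $1-\theta$. Constraint $k$ holds trivially, and the later ones are unchanged. So $y\in D_k$.

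Finally, $x_k\le\mu\,u^{k-1}\cdot x\le\mu|x-x_{<k}|$, which gives (8). Equality in its last step requires $x_{<k}=0$ and equality in the Cauchy–Schwarz inequality. ■

We now perturb the cones $D_k$. Let $\delta>0$, $\eta=\sqrt\delta$, and $\delta_k=\delta^{N+1-k}$ for $0\le k\le N$. Thus $\delta_k^2\le\delta\delta_k=\delta_{k-1}$ for $k\ge1$. In the rest of this section $\delta$ is sufficiently small, $o(1)$ refers to $\delta\to0$, and the constants in $O(\cdot)$ depend only on $N$ and $\mu$.

Put $p=(1+\sqrt N)Be^{N+1}-(e^1+\dots+e^N)$, so that $p\cdot x\ge|x|$ on $D$. Let $Aw=w+\eta w_{N+1}p$. For $1\le k\le N$ define

$$t^k=u^k+\delta_k(e^1+\dots+e^{k-1}),\qquad C_k=\{\alpha t^k+Aw:\ \alpha\ge0,\ w\in D_k\}. \tag{9}$$

The point $\hat x=\alpha u^k+w$ ranges over $D_k$, and $\alpha,|w|\le|\hat x|$ by nonnegativity. So $\alpha t^k+Aw$ is within $O(\eta)|\hat x|$ of $\hat x$. Since projection onto a cone does not increase the norm,

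$$d(x,C_k)=d(x,D_k)+O(\eta)|x|\qquad\text{for all }x. \tag{10}$$

Let $r^k(x)=x-(x\cdot t^k)t^k/|t^k|^2$.

LEMMA 3.2: If $x=u^{k-1}+O(\delta_{k-1})$, then

$$r^k(x)=\mu e^k-\rho\delta_k(e^1+\dots+e^{k-1})+O(\delta_{k-1}), \tag{11}$$

and the projection of $x$ onto $C_k$ is $x-r^k(x)=(\rho+O(\delta_{k-1}))\,t^k$.

PROOF: We have $u^{k-1}\cdot t^k=\rho$ and $|t^k|^2=1+O(\delta_k^2)$. With (7), this gives both expansions. The vector $r=r^k(x)$ is orthogonal to $t^k$, and for $w\in D_k$,

$$r\cdot Aw=-\mu\eta w_{N+1}+O(\delta)|w|\le0.$$

Hence $r$ is normal to $C_k$ at $x-r$. ■

Let $f$ be given by (6) with

$$\omega_1=\omega_2=1+\eta,\qquad \omega_k=\frac{\mu|t^{k-1}|}{d(t^{k-1},C_k)}=1+O(\delta)\quad(3\le k\le N), \tag{12}$$

where the estimate follows from Lemma 3.2. Write $h_k=\omega_kd(\cdot,C_k)$. The weights tend to one and $\mu>1/\kappa$, so $f\in F(\kappa)$.

LEMMA 3.3: For $3\le k\le N$, we have $h_k(x)\le\mu|x|$ for all $x\in C_{k-1}$.

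PROOF: By continuity and homogeneity, we may assume that $x=t^{k-1}+Aw$ with $w\in D_{k-1}$. By Lemma 3.1 there is $q=\theta w_{<k}+w_ke^k$, with $0\le\theta\le\mu^2$, such that $w-q\in D_k$. Note that $|q|\le|w|$ and $Aq=q$. With $r=r^k(t^{k-1})$,

$$x-r-q=(t^{k-1}-r)+A(w-q)\in C_k,$$

so $d(x,C_k)\le|r+q|$.

Put $\hat x=u^{k-1}+w\in D$. Since $\hat x_{<k}=w_{<k}$ and $\hat x_k=\mu+w_k$, inequality (8) gives $|\mu e^k+q|\le\mu|\hat x|$. Taking the inner product with $\hat x/|\hat x|$ gives $|u^{k-1}+Aw|\ge|\hat x|+\eta w_{N+1}$. With the notation $\Delta(a,b)=|a+b|-|a|$, these two inequalities yield

$$\Delta(\mu e^k,q)-\mu\,\Delta(u^{k-1},Aw)\le-\mu\eta w_{N+1}. \tag{13}$$

We have $|\Delta(a,b)|\le|b|$. For $a\ne0,-b$, the gradient of $\Delta$ in $a$ is $(a+b)/|a+b|-a/|a|$, whose norm is at most $2|b|/|a|$. So changing either first argument in (13) by $O(\delta)$ changes the left side by $O(\delta)|w|$. Since $\omega_k|r|=\mu|t^{k-1}|$ and $\omega_k=1+O(\delta)$,

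$$h_k(x)-\mu|x|\le\omega_k\Delta(r,q)-\mu\,\Delta(t^{k-1},Aw)\le-\mu\eta w_{N+1}+O(\delta)|w|\le0.\qquad■$$

PROOF OF THEOREM 3.1: By (10) and (12), $h_k\to d(\cdot,D_k)$ uniformly on bounded sets. Together with Lemma 3.1, this has two consequences.

(i) Each $u^j$ has a neighborhood, independent of $\delta$, on which $h_l(x)<\mu|x|$ for all $l\ne j+1$.

(ii) If $x\in C_j$, $|x|=1$ and $h_k(x)>\mu$, then $k>j$ and $x=u^{k-1}+o(1)$, uniformly in $x$.

To see (ii), observe that any limit of such points as $\delta\to0$ lies in $D_j$ and has distance at least $\mu$ from $D_k$. It therefore equals $u^{k-1}$, and $u^{k-1}\in D_j$ requires $k>j$.

*Part (a).* Suppose that the standard method has not terminated after two steps. Then $x^2\in C_j$ for some $j$, and $x^3$ is the projection of $x^2$ onto a cone $C_k$ with $h_k(x^2)>\mu|x^2|$. By (ii), $k\ge2$ and $x^2/|x^2|=u^{k-1}+o(1)$.

Projection is nonexpansive, so Lemma 3.2 gives $x^3/|x^2|=\rho u^k+o(1)$. By (i), $h_l(x^3)<\mu|x^3|$ for $l\ne k+1$. If $k<N$, Lemma 3.3 gives $h_{k+1}(x^3)\le\mu|x^3|$ as well. Thus the first piece is active at $x^3$, and $x^4=0$.

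*Part (b).* Let $U$ be the open ball with center $u^0$ and radius $\delta_0$. We prove by induction that

$$x^k=\rho^{k-1}u^{k-1}+O(\delta_{k-1})\quad(k\le N+1),\qquad h_k(x^k)>\mu|x^k|\quad(k\le N). \tag{14}$$

The first relation is clear for $k=1$. For $k=1,2$, the first relation implies the second, by Lemma 3.2 and $\omega_k=1+\eta$.

Suppose that (14) holds up to an index $k\le N$. By (i), $h_i$ is the only active piece at $x^i$ for $i\le k$, so $f$ is differentiable there. By Lemma 3.2, $g^i$ is a positive multiple of a vector

$$n^i=e^i-(\rho/\mu)\,\delta_i(e^1+\dots+e^{i-1})+O(\delta_{i-1}), \tag{15}$$

and $\bar x^{k+1}=(\rho^k+O(\delta_{k-1}))\,t^k$.

By Lemma 2.1, $z=\bar x^{k+1}-x^{k+1}$ equals $\sum_{i\le k}c_in^i$ with all $c_i\ge0$. The $n^i$ are nearly orthonormal, so $\sum c_i=O(|z|)$. Also $n^i\cdot t^k=O(\delta_k)$ for $i\le k$. Property (D1) says that $|\bar x^{k+1}-z|\le|\bar x^{k+1}|$, so

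$$|z|^2\le2z\cdot\bar x^{k+1}=O(\delta_k)|z|.$$

Hence $z=O(\delta_k)$, which proves the first relation in (14) for $k+1$.

It remains to prove the second relation for $k+1$ when $2\le k<N$. From (7) and (14), $x^{k-1}-x^k=\mu\rho^{k-2}e^{k-1}+O(\delta_{k-1})$. By (9) and (15),

$$n^k\cdot(x^k-x^{k-1})=\rho^{k-1}\delta_k+O(\delta_{k-1})>0,\qquad n^{k-1}\cdot t^k=\delta_k+O(\delta_{k-1})>0.$$

These are the two hypotheses of (D2), so $z\ne0$.

By Lemma 3.2, the gradient $a$ of $h_{k+1}$ at $\bar x^{k+1}$ is a positive multiple of $r^{k+1}(t^k)$, and

$$r^{k+1}(t^k)\cdot n^i=-\rho\delta_{k+1}+O(\delta_k)<0\qquad(i\le k).$$

Thus $a\cdot z<0$. Convexity, (12) and (D1) now give

$$h_{k+1}(x^{k+1})\ge h_{k+1}(\bar x^{k+1})-a\cdot z>h_{k+1}(\bar x^{k+1})=\mu|\bar x^{k+1}|\ge\mu|x^{k+1}|.$$

This completes the induction. No constant depends on the method or the run. Therefore $|x^{k+1}|/|x^1|=\rho^k+O(\delta)$ uniformly, and (b) follows from the choice of $\mu$. ■

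Comparison with (5) shows that the bound in (b) is best possible, apart from the factor $1-\epsilon$. The function values are also of the worst possible order.

COROLLARY 3.1: For every $N\ge2$ there is an $L$-Lipschitz function on $R^{N+1}$ with property (a) such that, from an open set of starting points, every deflecting method has

$$\min_{k\le N+1}f(x^k)-f^*\ge0.6\,L|x^1-x^*|/\sqrt{N+1}.$$

PROOF: Take $\kappa^2=N+1$ and $\epsilon=0.01$. Use $f(x)\ge L|x|/\kappa$ and $(N/(N+1))^{N/2}>\exp(-1/2)$. ■

Summing (2) and using (D1) gives the opposite inequality with $1$ in place of $0.6$.

Periodic restarts, in which one sets $\gamma_k=0$ at regular intervals, do not remove the difficulty.

COROLLARY 3.2: Let $S$ be a prescribed set of iterations that contains $1$ and no two consecutive integers. Theorem 3.1 holds for the dominating methods that satisfy (D2) at all $k\notin S$, with four steps in place of three in (a).

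PROOF: Change $\omega_{k+1}$ to $1+\eta$ for $k\in S$, $k<N$. For these $k$, the second relation in (14) at index $k+1$ follows from the first without (D2). Lemma 3.3 remains valid for the unchanged weights.

The proof of (a) changes only if $k\in S$ and the oracle selects $h_{k+1}$ at $x^3$. In that case $x^4\in C_{k+1}$ has direction $u^{k+1}+o(1)$. Since $k+1\notin S$, the same argument gives $x^5=0$. ■

## 4. AN EXAMPLE IN THREE VARIABLES

In Theorem 3.1 the dimension grows with the number of iterations. For the modified method this is unnecessary if we give up the exact constant.

THEOREM 4.1: There are absolute constants $K$ and $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, some $f\in F(\kappa)$ on $R^3$ of the form (6) has the following properties.

(a) The standard method reaches $0$ in at most three steps from every starting point.

(b) From a nonempty open set of starting points, and for all choices of $\gamma_k\in(0,2]$, the modified method satisfies

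$$|x^{k+1}|^2\ge(1-K\kappa^{-2})\,|x^k|^2>0\qquad\text{for all }k\ge1.$$

We use new notation in this section. The constants in $O(\cdot)$ are absolute, and $\eta>0$ is a sufficiently small absolute constant. Put $\kappa_0=5/\eta^2$ and $\sigma=5/(\eta\kappa)\le\eta$.

Let $t^1,t^2,t^3$ be unit vectors with pairwise angle $\arcsin\sigma$, indexed modulo 3, and let $T$ be the cone they generate. Choose orthonormal frames $(t^i,v^i,n^i)$ with

$$t^{i-1}=\sqrt{1-\sigma^2}\,t^i-\sigma v^i,\qquad n^i\cdot t^{i+1}<0.$$

Since $t^{i+1}\cdot t^{i-1}=t^{i+1}\cdot t^i=\sqrt{1-\sigma^2}$, we find

$$t^{i+1}=\sqrt{1-\sigma^2}\,t^i-\sigma\big(\tfrac12v^i+\tfrac{\sqrt3}2n^i+O(\sigma^2)\big),\qquad v^{i+1}=-\tfrac12v^i-\tfrac{\sqrt3}2n^i+O(\sigma). \tag{16}$$

Let $a^i=-v^i-\eta n^i+(\eta\sigma/20)\,t^i$ and $\mu=a^i\cdot t^{i-1}$. The number $\mu$ is independent of $i$ and at least $\sigma$. Moreover,

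$$\mu=\sigma(1+O(\eta)),\qquad a^i\cdot t^i=O(\sigma\eta),\qquad a^i\cdot t^{i+1}=\sigma(\tfrac12+O(\eta)). \tag{17}$$

With $L=5/\eta$, define

$$f(x)=\max\{\mu|x|,\ a^1\cdot x,\ a^2\cdot x,\ a^3\cdot x,\ L\,d(x,T)\}.$$

This has the form (6), with three of the cones being half-spaces, and $L/\mu\le\kappa$.

Put $b^i=\mu t^{i-1}-a^i$. By (17),

$$b^i\cdot t^{i-1}=0,\qquad b^i\cdot t^i=\sigma(1+O(\eta)),\qquad b^i\cdot t^{i+1}=\sigma(\tfrac12+O(\eta)). \tag{18}$$

Hence $a^i\cdot x\le\mu\,t^{i-1}\cdot x\le\mu|x|$ on $T$, so the first piece is active throughout $T$.

LEMMA 4.1: Let $x=t^{i-1}+\sigma\eta w$ with $|w|\le2/3$, and let $x'$ be its projection onto the plane $a^i\cdot y=0$. Then $x'=\tau(t^i+\sigma\eta r)$, where $\tau=1+O(\eta)$, $r\cdot t^i=0$, and

$$r=(1+n^i\cdot w)\,n^i+v^i/20+O(\eta). \tag{19}$$

The last piece of $f$ is the only active piece at $x'$.

PROOF: We have $x'=x-\sigma(1+O(\eta))a^i$. This gives $\tau=t^i\cdot x'=1+O(\eta)$ and $n^i\cdot x'=\sigma\eta(1+n^i\cdot w+O(\eta))$. The equation $a^i\cdot x'=0$ then gives $v^i\cdot x'=\sigma\eta(1/20+O(\eta))$.

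Since $n^i\cdot y\le0$ on $T$, the last piece is at least $L\,n^i\cdot x'\ge\sigma(5/3+O(\eta))$. By (17), the others are at most $\sigma(1+O(\eta))$. ■

PROOF OF THEOREM 4.1: *Part (a).* The standard method needs one step if the first piece is selected, and at most two if the last is selected. Suppose that $a^i\cdot x$ is selected at $x$. Write $x=y+z$, where $y$ is the projection of $x$ onto $T$. Then $L|z|\le a^i\cdot x\le\mu|y|+|a^i||z|$, so

$$|z|\le\sigma\eta(\tfrac15+O(\eta))\,|y|.$$

In particular $y\ne0$. Scale $x$ so that $y$ is a convex combination of $t^1,t^2,t^3$, and let $\alpha$ be the total weight of $t^i$ and $t^{i+1}$. Since $a^i\cdot x\ge\mu|x|$, we have $b^i\cdot x\le0$. By (18),

$$\alpha\sigma(\tfrac12+O(\eta))\le b^i\cdot y\le|b^i||z|\le\sigma\eta(\tfrac15+O(\eta)).$$

Thus $\alpha\le\eta(2/5+O(\eta))$ and $|x-t^{i-1}|\le\sigma\eta(3/5+O(\eta))$. By Lemma 4.1, the last piece is selected at the next iterate. So three steps suffice.

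*Part (b).* Let $U_i$ consist of the positive multiples of those points $x=t^{i-1}+\sigma\eta w$, $|w|<1/8$, for which $a^i\cdot x>\mu|x|$. This set is open, and $w=a^i/10$ shows that it is nonempty. At such a point $a^i\cdot x=\sigma(1+O(\eta))$. The other linear pieces are at most $\sigma(1/2+O(\eta))$, and the last piece is at most $5\sigma/8$. So only $a^i\cdot x$ is active on $U_i$.

We claim that if $x^k\in U_i$ and $s^{k-1}\cdot a^i\ge0$, then $x^{k+2}\in U_{i+1}$ and $s^{k+1}\cdot a^{i+1}\ge0$. The hypothesis holds for $k=1$ and $x^1\in U_1$.

Step $k$ is not deflected, so $s^k=a^i$. After scaling, Lemma 4.1 gives $x^{k+1}=t^i+\sigma\eta r$. By (16) and (19), $r\cdot t^{i-1}<0$ and $r\cdot t^{i+1}<0$. Hence $\bar x^{k+2}=t^i$ and $g^{k+1}=L\hat g$, where $\hat g=r/|r|$.

Put $\hat a=a^i/|a^i|$ and $c=-\hat g\cdot\hat a$. From (16), (19) and $|w|<1/8$,

$$c|r|=\tfrac1{20}+O(\eta),\quad 0<c<\tfrac1{16},\quad \tfrac45<a^{i+1}\cdot\hat g<1,\quad a^{i+1}\cdot\hat a=-\tfrac12+O(\eta). \tag{20}$$

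Let $\gamma=\gamma_{k+1}$ and $\chi=1-\gamma(2-\gamma)c^2\in[1-c^2,1]$. By (4), $s^{k+1}=L(\hat g+\gamma c\hat a)$ and $|s^{k+1}|^2=L^2\chi$. In particular, $s^{k+1}\cdot a^{i+1}>0$ by (20). Substitution in (3) gives

$$x^{k+2}=t^i+\sigma\eta w',\qquad w'=-\frac{\gamma c|r|}{\chi}\,\big(\hat a+(2-\gamma)c\,\hat g\big).$$

The vector in parentheses has squared norm $\chi$. Its inner product with $a^{i+1}$ is at most $-1/2+1/8+O(\eta)<-1/3$. Therefore $|w'|<1/8$ and

$$a^{i+1}\cdot x^{k+2}\ge\mu+\sigma\eta\gamma/100. \tag{21}$$

Theorem 2.1 gives $|x^{k+2}|\le|t^i|=1$. Thus $x^{k+2}\in U_{i+1}$, and the claim follows.

Since $s^k\cdot x^{k+1}=0$, homogeneity gives $s^j\cdot x^j=f(x^j)$ for $j=k,k+1$. Both steps are therefore orthogonal projections onto planes through $0$, and each reduces the squared norm by its squared length. The lengths are $\sigma(1+O(\eta))|x^k|$ and $O(\sigma\eta)|x^{k+1}|$. Hence $|x^{j+1}|^2\ge(1-2\sigma^2)|x^j|^2$ for all $j$, which is (b) with $K=50/\eta^2$. ■

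In both theorems, part (a) uses the oracle's rule for breaking ties. In three variables this can be avoided when the deflection parameters are bounded away from zero.

COROLLARY 4.1: Let $0<\gamma_0\le2$. If (b) is required only for $\gamma_k\in[\gamma_0,2]$, the function in Theorem 4.1 can be chosen so that (a) and (b) hold whichever active piece the oracle differentiates.

PROOF: Replace $\mu|x|$ by $(\mu+\sigma\eta\gamma_0/200)|x|$, both in $f$ and in the definition of $U_i$. This is now the only active piece on $T\setminus\{0\}$. Inequality (21) still gives $x^{k+2}\in U_{i+1}$, and the other estimates are unchanged. ■

## 5. LIMITS OF THE SEPARATION

The next theorem shows what a dominating method does inherit from the standard method. That linear convergence implies an error bound is known in general settings; see Luke, Teboulle, and Thao [9]. We need the precise dependence on the number of steps, which comes from a norm estimate like the one in the perceptron convergence proof.

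THEOREM 5.1: Consider any dominating method.

(a) If the standard method terminates within two steps from $x^1$, then so does this method.

(b) Suppose that $0<l\le|g(x)|\le L$ at all nonoptimal points, and put $\nu=L/l$. Suppose also that, from every starting point, the standard method reduces the distance to $X^*$ to at most $\theta$ times its initial value within $m$ steps, where $0\le\theta<1$. Then

$$d(x^{k+1},X^*)^2\le\Big(1-\frac{(1-\theta)^2}{m\nu^2}\Big)\,d(x^k,X^*)^2.$$

PROOF: (a) By Lemma 2.1, the two methods have the same second iterate. If it is not optimal, apply (D1) with $x^*=\bar x^3$.

(b) Let $y^1=x,y^2,\dots$ be the standard iterates from $x$, and put $\phi_j=f(y^j)-f^*$. Since $g(y^j)\cdot(y^j-x)\ge\phi_j-\phi_1$,

$$|y^{j+1}-x|^2\le|y^j-x|^2+\frac{2\phi_1\phi_j-\phi_j^2}{|g(y^j)|^2}\le|y^j-x|^2+\frac{\phi_1^2}{l^2}.$$

Summing over at most $m$ steps gives $(1-\theta)\,d(x,X^*)\le\sqrt m\,(f(x)-f^*)/l$. Now take $x=x^k$ and use (2) and (D1). ■

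Part (a) shows that three is the least possible number of steps in Theorems 3.1 and 4.1. Part (b) shows that a large separation requires subgradients of very different lengths. For example, $\nu=1$ for the maximum violation of a feasible system of normalized linear inequalities, when the oracle returns a most violated row. The order $m\nu^2$ cannot be improved.

COROLLARY 5.1: Let $m=3j$ and $\kappa\ge\kappa_0$. There is a convex function on $R^m$ with $X^*=\{0\}$ and $\nu\le\kappa$ on which the standard method terminates within $m$ steps from every point. From a suitable starting point, the modified method with any $\gamma_k\in(0,2]$ satisfies

$$|x^{k+1}|^2\ge\Big(1-\frac{12K}{m\kappa^2}\Big)|x^k|^2>0\qquad\text{for all }k.$$

PROOF: Divide the variables into $j$ blocks of three, and take the maximum over the blocks of the function in Theorem 4.1. The oracle selects a maximizing block and applies the earlier oracle there, so $\nu\le L/\mu\le\kappa$. Each standard step acts on one block, and each block needs at most three steps.

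Start the modified method with all blocks equal to the same point of $U_1$. By (19), an undeflected step from $U_i$ multiplies the value of its block by more than four. So the next step occurs in the same block. Directions in different blocks are orthogonal and cause no deflection. The run therefore consists of the pairs of steps analyzed in Theorem 4.1.

On each $U_i$ we have $f(x)=\sigma(1+O(\eta))|x|$. Thus the block chosen for a pair has norm at least $1-O(\eta)$ times the largest block norm, and this remains true during the pair. The largest block norm never increases, so every block always has at least half the largest norm. The squared norm of any block is then at most $4|x^k|^2/j$, and Theorem 4.1(b) gives the result. ■

## 6. CONCLUSIONS

The inequality of Kim and Ahn cannot be extended from single steps to trajectories. Even when the standard method solves a problem in three steps from every point, a deflecting method may gain nothing over the general bound (5) in high dimension. For the modified method the same order of slowness occurs in three variables. The number of steps needed to halve the distance from the worst starting point can grow by a factor of order $\nu^2$, and no more.

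These are worst-case results for unit relaxation. Our functions are not piecewise linear, and the sets of slow starting points, though open, may be small. The results therefore do not conflict with the computational gains reported in [2, 3]. They show that an explanation of those gains must use properties of the problems beyond the one-step comparison.
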